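# Finding the Source with Short Messages: Θ(log\* n) Bits for Two-Pass Detection on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infected tree entropy (ITE) estimator of Zhang et al. locates the source of an infection by passing messages up to a randomly chosen root and back down. For outbreaks of size at most $n$, its messages have $\Theta(\log n)$ bits, and approximate counting reduces this to $O(\log\log n)$. This article determines how short the messages can be. We consider the susceptible-infected model on a regular tree of fixed degree $d\ge3$, and two-pass algorithms whose nodes are anonymous, use private randomness, and do not know the outbreak size. We prove that every such algorithm with a fixed positive detection probability for all sizes between $\sqrt n$ and $n$ needs messages of $\Omega(\log^* n)$ bits, whatever scores it computes. Conversely, $O(\log^* n)$ bits suffice to reproduce the ITE estimate, or the maximum likelihood estimate, with any fixed probability below one and for every size up to $n$. The lower bound is an entropy argument over time scales. The algorithm uses rock-paper-scissors clocks, which appear to run backwards along the path leading to the source.

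**CCS Concepts:** • Networks → Network algorithms; • Mathematics of computing → Information theory

**Additional Key Words and Phrases:** Source detection, message passing, lower bounds, phase clocks

## 1 INTRODUCTION

A rumor or a virus starts at one node of a network, and some time later the set of infected nodes is observed. Source detection asks which node came first. Shah and Zaman [15, 16] showed that on a regular tree of degree at least three, the source can be found with probability bounded away from zero, however large the outbreak is.

Zhang et al. [18] approach this problem through coding. Their ITE estimator selects the node whose branches give the shortest description of the infected tree. They compute it by message passing: a root is chosen at random, subtree sizes and volumes travel up to it, the totals travel back down, and every node evaluates its own score. The running time is linear, and on regular trees the best attainable accuracy is already known. The length of the messages, however, leaves room for improvement. How many bits must a message of such a scheme carry?

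Exact sizes take $\Theta(\log n)$ bits when the outbreak has at most $n$ nodes. Approximate sizes take $\Theta(\log\log n)$ bits, and no counter can do with fewer [14]. To go lower, an algorithm must recognize the direction of the source without being able to tell a huge subtree from a moderate one by its size.

This turns out to be possible. Almost all upward messages move from recently infected nodes to older ones. Only on the path from the source to the root do they move from older nodes to younger ones. A periodic clock with constantly many states can detect this reversal. A clock of period $h$ starts working after about $h$ steps of the path and remains reliable for $e^{\Omega(h)}$ steps, so $O(\log^* n)$ clocks cover the whole path. Here $\log^* n$ is the number of times $\log_2$ must be applied to $n$ to reach a value at most 1. We also show that no other method does better.

Our contributions concern regular trees of fixed degree $d\ge3$ and the two-pass algorithms of Definition 1.

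— We prove that a fixed positive detection probability for all outbreak sizes in $[\sqrt n,n]$ requires $\Omega(\log^* n)$ bits per message. In particular, no algorithm with a finite alphabet keeps its detection probability away from zero.

— We give an algorithm with $O(\log^* n)$ bits per message that returns the ITE estimate, or the maximum likelihood estimate, with probability $1-\varepsilon$ for any fixed $\varepsilon>0$. The optimal message length is therefore $\Theta(\log^* n)$.

— We show that with messages of variable length, the algorithm needs no upper bound on the outbreak size.

The constants in the construction are large. The results identify a limit of the method, and we make no claim of a practical gain.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the algorithm. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

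## 2 RELATED WORKS

### 2.1 Source Detection in Trees

Shah and Zaman [15] introduced rumor centrality, proved that it is the maximum likelihood estimator on regular trees, and computed it by message passing. They later found its limiting detection probability $\alpha_d>0$, with $\alpha_3=1/4$ and $\alpha_d\to1-\ln2$ [16]. Confidence sets for the source were studied by Bubeck et al. [2] and Khim and Loh [9], and optimal size bounds were obtained by Addario-Berry et al. [1]. Crane and Xu [4] treat exact inference, and Coll Josifov et al. [3] compare centrality measures. None of these works restricts the length of messages. We know of no earlier bound of our kind for source detection.

### 2.2 Computation with Few Bits

Approximate counting goes back to Morris [13]. Nelson and Yu [14] give mergeable counters that achieve constant relative error and failure probability $1/\mathrm{poly}(n)$ with $O(\log\log n)$ bits, and they prove this optimal. Substituting these counters for the subtree sizes in [18] gives the best bound we know from earlier tools.

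The closest lower bound is due to Jain et al. [8]. They show that bounded-memory message passing cannot reach the Kesten–Stigum threshold in the broadcast model. There the root is known and its label is sought, whereas here the position of a node is sought.

Several of our tools are borrowed. Rock-paper-scissors dynamics were studied as population protocols in [5], and oscillators of this type drive the phase clocks of Dudek and Kosowski [6]. Kosowski and Uznański [10] arrange such clocks in a hierarchy. The correspondence between recursions on random trees and differential equations is developed in [12]. Our path decomposition is an instance of size-biasing [11]. The choice of a regular scale in the lower bound is an entropy increment argument as in [17], and is close to the local repetition lemma of [7].

## 3 SOURCE DETECTION WITH BOUNDED MESSAGES

### 3.1 Spreading Model

The network is the infinite $d$-regular tree, with $d\ge3$. We write
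$$k=d-1,\qquad \gamma=d-2.$$
The infection starts at $v^*$ and crosses each edge after an independent exponential delay of mean 1. Infected nodes never recover. The tree formed by the first $N$ infected nodes is $G_N$, and $\mathbf P_c(N)$ is the probability that a given algorithm outputs $v^*$ on $G_N$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

### 3.2 Two Source Estimators

For an infected node $v$, let $n_1,\dots,n_d$ be the numbers of infected nodes beyond its $d$ edges, and let $f(v)=(n_1/N,\dots,n_d/N)$. On $[0,1]^d$ define the continuous functions
$$\psi_{\rm ITE}(f)=\sum_i f_i\ln f_i,\qquad \psi_{\rm ML}(f)=\max_i f_i .$$
The maximum likelihood (ML) estimate, or rumor center, is the centroid of $G_N$ [15], so it minimizes $\psi_{\rm ML}(f(v))$. The ITE estimate minimizes $\mathbb H(v)=\prod_{i:n_i>0}N^2n_i^{2(n_i-1)}$ [18, Equation (13)]. Taking logarithms gives, uniformly in $v$,
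$$\frac{\ln\mathbb H(v)}{2N}=\ln N+\psi_{\rm ITE}(f(v))+O\Big(\frac{\ln N}{N}\Big).\tag{1}$$

### 3.3 Two-Pass Algorithms

**Definition 1.** A *$b$-bit two-pass algorithm* has an alphabet $\Sigma$ of size $2^b$. A root $r$ is chosen uniformly in $G_N$. Every other infected node has a parent, its neighbor toward $r$, and $k$ further edges, called *ports*. Each node orders its ports uniformly at random and holds a private random variable $\omega_v$. These variables are independent and identically distributed.

1. *Upward pass.* The *input* at a port is the message of the child there, or $\varnothing$ if that neighbor is uninfected. Each node other than $r$ applies a common rule to its inputs and $\omega_v$, and sends the result, an element of $\Sigma$, to its parent.
2. *Downward pass.* Each node other than $r$ applies a common rule to its inputs, $\omega_v$, and the message from its parent. It obtains a real score and a message in $\Sigma$ for each port. The root starts this pass with a rule of its own.

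The output is the node of least score, with ties broken uniformly.

The rules may depend on $d$ and on an upper bound $n$ for $N$, but not on $N$. Nodes have no identifiers or shared randomness, and learn nothing from the arrival times of messages. Local computation and the final comparison of scores are free. Algorithm 1 of [18] has this form, with $b=O(\log n)$.

### 3.4 Branches and Ages

Suppose the process is observed at a fixed time. The *age* of an infected node is the time since its infection. A *branch of age $a$* is the infected part beyond an edge that points away from $v^*$ and whose near end has age $a$. Let $\tau$ be the delay of this edge. The branch is empty if $\tau>a$. Otherwise its top node has age $a-\tau$ and carries $k$ independent branches of that age.

Run the upward rule toward the top of the branch, and let $p_a$ be the law of the input that the branch supplies. Let $\mathcal K(p)$ be the law of the upward message of a node with independent inputs of law $p$. Conditioning on $\tau$ gives $p_a=e^{-a}p_0+\int_0^ae^{-(a-s)}\mathcal K(p_s)\,ds$. Hence
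$$p_a'=\mathcal K(p_a)-p_a,\qquad p_{a+s}\ge e^{-s}p_a\quad(s\ge0).\tag{2}$$
The same conditioning applies to the moments of any recursively defined quantity.

## 4 ALGORITHM FOR REGULAR TREES

### 4.1 Clocks

A *clock* is a message field holding a symbol in $\mathbb Z_3$, where $i$ beats $i-1$. A node sends the winner of the symbols at its first two ports, or their common value if they agree. At an uninfected port, it makes up a symbol drawn from a prescribed initial law. We regard this symbol as supplied by the empty branch. By (2), the law $x=(x_0,x_1,x_2)$ of the symbol supplied by a branch evolves with its age according to
$$x_i'=x_i^2+2x_ix_{i-1}-x_i=x_i(x_{i-1}-x_{i+1}).\tag{3}$$

**Proposition 1.** *For every sufficiently large $h$, Equation (3) has a solution of period $3h$, with values in the probability simplex, such that*
$$x_i(\varphi)\le e^{-\operatorname{dist}(\varphi,I_i)/5},\qquad I_i=[ih,(i+1)h]+3h\mathbb Z.\tag{4}$$

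*Proof.* The product $x_0x_1x_2$ is conserved. Start from $x(0)=(\frac{1-\zeta}2,\zeta,\frac{1-\zeta}2)$ with $\zeta$ small. While $x_1<x_2$, the coordinate $x_0$ increases, so $x_1^2\le x_1x_2\le\zeta$. Consequently $x_2'/x_2\in[-1,-2/5]$, and $x_1$ increases. Thus $x_1$ meets $x_2$ at a first time, which we call $h/2$. The crossing is transversal, and $h/2\ge\ln\frac{1-\zeta}{2\sqrt\zeta}$. So $h$ is continuous in $\zeta$ and takes all large values.

Reversing time and exchanging $x_1$ with $x_2$ preserves (3). By uniqueness, $x_1(\varphi)=x_2(h-\varphi)$ and $x_0(\varphi)=x_0(h-\varphi)$. In particular $x_{i+1}(h)=x_i(0)$, and cyclic symmetry gives $x_{i+1}(\varphi+h)=x_i(\varphi)$.

On $[0,h/2]$ we have $x_2(\varphi)\le e^{-2\varphi/5}$. On $[h/2,h]$ we have $x_2(\varphi)=x_1(h-\varphi)\le x_2(h/2)\le e^{-h/5}$. Therefore $x_2(\varphi)\le e^{-\varphi/5}$ and $x_1(\varphi)\le e^{-(h-\varphi)/5}$ on $[0,h]$, which gives (4). □

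Put $m=60k$. A *bank with tick $u$* consists of $3m$ clocks with $h=mu$, indexed by $j\in\mathbb Z_{3m}$. Clock $j$ has initial law $x((j+\frac12)u)$. On a branch of age $a$, its symbol therefore has law $x(\varphi_j(a))$, where
$$\varphi_j(a)=a+(j+\tfrac12)u \pmod{3h}$$
is its *phase*. The *partner* of port $i$ is port $i+1$ modulo $k$.

### 4.2 Flags

In a *flag bank*, each clock is accompanied by a bit. Made-up inputs have bit 0. A node sends bit 1 exactly when at least one of its ports satisfies one of the following, for that clock:

- its partner shows symbol 0;
- its partner shows symbol 2 and its own input has bit 1.

Thus symbol 0 sets a bit, symbol 2 preserves it, and symbol 1 erases it. A bit that meets the symbols in the order $0,1,2$ is erased early. In the reversed order $0,2,1$ it survives for two thirds of a period. We call the bank *flagged* if at least $2m-3$ of its bits are 1.

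We use flag banks at levels $\ell=1,\dots,\ell^*$. The tick $u_1$ is a large constant, $u_{\ell+1}=e^{u_\ell/10}$, and $h_\ell=mu_\ell$. The last level $\ell^*$ is the least $\ell\ge1$ with $u_{\ell+1}>\ln n$. Since $u_{\ell+2}\ge2^{u_\ell}$, we have $\ell^*\le2\log^*n+1$.

The *preferred child* of a node is the child whose message is flagged at the highest level, with ties resolved by port order. There is no preferred child if no input is flagged. The *walk* from a node follows preferred children for as long as possible.

### 4.3 Counters

One further bank, the *counting bank*, has a constant tick $u_0$. Each of its clocks is accompanied by a counter, which is 0 on made-up inputs. A port is *open* for a clock if its partner shows 0. A node sends 1 plus the sum of the counters at its open ports, capped at $\lceil e^{mu_0}\rceil$.

These counters forget absolute sizes. We will show that near the source, a suitably chosen one is nearly proportional to size.

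The algorithm uses constants $R,R',N_0$ and a function $\psi\in\{\psi_{\rm ITE},\psi_{\rm ML}\}$.

> **ALGORITHM 1: Source detection with clocks**
>
> *Upward pass.* Each node other than $r$ sends the flag banks, the counting bank, its subtree size capped at $N_0+1$, and a *countdown*. The countdown is the length of the walk from the node, capped at $R$.
>
> *Downward pass.*
>
> 1. If $N\le N_0$, the root knows $N$ and broadcasts it, and all nodes output their exact ITE or ML scores. Otherwise steps 2–5 are run.
> 2. The root gives a token to its preferred child. A node holding the token passes it to its preferred child if that child has countdown $R$. Otherwise it becomes the *anchor*.
> 3. The anchor finds $j$ such that, in its own upward counting bank, clock $j-25$ shows 2 and clock $j-21$ shows 0. It sends $j$, its own $j$th counter $Z_A$, and a hop count to its descendants within distance $R'$.
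> 4. The anchor and these descendants set $\hat f_i=\min(1,Z^{(i)}/Z_A)$ for $i\le k$, where $Z^{(i)}$ is the $j$th counter at port $i$. They set $\hat f_d=\max(0,1-\sum_{i\le k}\hat f_i)$ and output $\psi(\hat f)$.
> 5. All other nodes output 2. If there is no anchor or no suitable $j$, this applies to every node.

## 5 MAIN RESULTS

### 5.1 A Lower Bound for Every Two-Pass Algorithm

**Theorem 1.** *For each $d\ge3$ there is a constant $C_d$ with the following property. Let $n\ge2$ and $\delta\in(0,1)$. If a $b$-bit two-pass algorithm on the $d$-regular tree has $\mathbf P_c(N)\ge\delta$ for every $N\in[\sqrt n,n]$, then*
$$\log^*n\le C_d(b+1)+\log^*(1/\delta).$$

In particular, every fixed algorithm with a finite alphabet has $\liminf_N\mathbf P_c(N)=0$. The theorem needs a range of sizes. If $N$ were known, one could mark each node with probability $C/N$ and estimate branch fractions by counting a bounded number of marks.

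### 5.2 A Matching Algorithm

**Theorem 2.** *Let $d\ge3$ and $\varepsilon>0$, and choose either the ITE or the ML estimator. The constants of Algorithm 1 can be chosen independently of $n$ so that its messages have at most $C_d\log^*n+C_{d,\varepsilon}$ bits and, for every $N\le n$, its output agrees with that estimator with probability at least $1-\varepsilon$.*

Since the detection probability of the ML estimator tends to $\alpha_d$, the two theorems give the following.

**Corollary 1.** *Fix $d\ge3$ and $0<\delta<\alpha_d$. As $n\to\infty$, the least $b$ for which some $b$-bit two-pass algorithm has $\mathbf P_c(N)\ge\delta$ for all $N\in[\sqrt n,n]$ is $\Theta(\log^*n)$.*

Thus nearly optimal detection costs only a constant factor more than detection with any fixed positive probability.

### 5.3 Detection without a Size Bound

**Theorem 3.** *Let $d\ge3$ and $\varepsilon>0$, and allow messages of variable length. For either estimator, a single two-pass algorithm has the accuracy of Theorem 2 for every $N$. With probability $1-O(1/N)$, its longest message has at most $C_d\log^*N+C_{d,\varepsilon}$ bits.*

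## 6 PROOFS

### 6.1 The Path from the Source to the Root

Let $N(t)$ be the number of nodes infected by time $t$. The total infection rate depends only on the current size. Hence, given $N(t)=N$, the infected tree has the law of $G_N$.

Both $N(t)-1$ and the size of a branch of age $t$ are linear birth processes. Their rates in state $s$ are $\iota+\gamma s$, with $\iota=d$ and $\iota=1$ respectively. They therefore equal $s$ with probability
$$\frac{\Gamma(s+\iota/\gamma)}{s!\,\Gamma(\iota/\gamma)}\,e^{-\iota t}(1-e^{-\gamma t})^s.\tag{5}$$
In particular $\mu_t=\mathbf EN(t)=1+\frac d\gamma(e^{\gamma t}-1)\ge e^{\gamma t}$ and $\mathbf EN(t)^2\le Ce^{2\gamma t}$.

Let $\mathbf Q_t$ be the law of the outbreak at time $t$ weighted by $N(t)/\mu_t$, together with a uniform root $r$. Given $N(t)=N$, this is the experiment of Definition 1. We call the path from $v^*$ to $r$ simply *the path*, and write $\rho$ for the age of $r$.

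There are $dk^{j-1}$ nodes at distance $j\ge1$ from $v^*$. The ages $t>a_1>\dots>a_j=\rho$ along the way to any one of them have density $e^{-(t-\rho)}$. This gives the following description of $\mathbf Q_t$.

- With probability $1/\mu_t$, we have $r=v^*$. On $(0,t)$, the age $\rho$ has density $de^{\gamma(t-\rho)}/\mu_t$.
- Given $\rho$, the ages of the interior path nodes form a Poisson process of rate $k$ on $(\rho,t)$.
- Given these ages, the *side branches* attached to the path are independent branches, each with the age of its path node.

The upward messages on the path are thus described by a Markov process $(Y_a)_{a\le t}$, run with decreasing $a$ and stopped at the independent age $\rho$. It starts with law $\mathcal K(p_t)$. At rate $k$, it is updated by applying the upward rule to its current value, placed at a random port, and $k-1$ independent inputs of law $p_a$. Let $\nu_{t,a}$ be the law of $Y_a$ for the unstopped process.

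### 6.2 Proof of Theorem 1

We first show that the path can rarely carry a message that makes its recipient look like the source. We then find a time scale on which it must carry such messages often.

Let $M=2^b+1$ be the number of possible inputs. Put
$$\epsilon_0=\frac1{8(k^2+1)},\quad J=\Big\lceil\frac{2\ln M}{\epsilon_0^2}\Big\rceil,\quad L_0=\Big\lceil\frac{C_0M}\delta\Big\rceil,\quad L_{j+1}=\big(L_j2^{L_j^3}\big)^3,$$
where $C_0$ is a large constant depending on $d$. We have $L_{j+1}\le2^{2^{L_j}}$, so
$$\log^*L_J\le\log^*L_0+2J\le\log^*(1/\delta)+C(b+1).$$
It suffices to prove $L_J>0.3\ln n/\gamma$ for all $n$ above a constant depending on $d$. Suppose not, and fix an interval $T$ of length $L_J$ inside $[0.6\ln n/\gamma,\;0.9\ln n/\gamma]$.

For $a\in T$,
$$\mathbf Q_a\big(N(a)\notin[\sqrt n,n]\big)\le\frac{\sqrt n}{\mu_a}+\frac{\mathbf EN(a)^2}{n\mu_a}\le Cn^{-0.1}\le\frac12 .$$
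Also $1/\mu_a\le e^{-L_0}\le\delta/6$. So under $\mathbf Q_a$, with probability at least $\delta/3$, the algorithm succeeds and $r\ne v^*$.

**Step 1: winning inputs are rare on the path.** Break ties between scores with independent uniform labels. Call a path node a *record* if its score is smaller than those of all path nodes nearer to $r$, including $r$ itself.

Under $\mathbf Q_a(\cdot\mid r\ne v^*)$, replace the input at a uniformly chosen port of the source by $q$. Let $\sigma_a(q)$ be the probability that the source is then a record. The original input has law $p_a$ and is independent of the rest, so $\sum_qp_a(q)\sigma_a(q)\ge\delta/3$. Let $w_a$ be the first input that maximizes the summand. Then
$$p_a(w_a)\ge\theta,\qquad\sigma_a(w_a)\ge\theta,\qquad\text{where }\theta=\frac\delta{3M}\ge\frac1{L_0}.\tag{6}$$

Let $[t-\Lambda,t]\subseteq T$. Under $\mathbf Q_t$, we count the interior path nodes with ages in this interval that are records.

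Given $\rho<a$, the density of $\rho$ is proportional to $e^{-\gamma\rho}$ on $(0,a)$, just as under $\mathbf Q_a(\cdot\mid r\neq v^*)$. So an interior node at age $a$ that receives $q$ along the path is a record with probability $\sigma_a(q)$. Moreover $\mathbf Q_t(\rho<a)\ge1-e^{-\gamma a}\ge1/2$. By the Mecke formula for Poisson processes, the expected count is
$$\int_{t-\Lambda}^tk\,\mathbf Q_t(\rho<a)\sum_q\nu_{t,a}(q)\sigma_a(q)\,da\ \ge\ \theta\int_{t-\Lambda}^t\nu_{t,a}(w_a)\,da .$$

For an upper bound, condition on the tree, the ages, the root, the port orders and all messages. The *view* of a node other than $r$ is the list of the $2k+2$ symbols that it receives and sends. Prescribing all messages imposes a separate constraint on each $\omega_v$, determined by the view of $v$. Hence nodes with the same view have conditionally independent and identically distributed scores.

Among the counted nodes with a given view, the $i$th from $r$ is therefore a record with probability at most $1/i$. The expected number of counted nodes is at most $k\Lambda$. Summing over views and using Jensen's inequality, we obtain
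$$\int_{t-\Lambda}^t\nu_{t,a}(w_a)\,da\le\theta^{-1}M^{2k+2}\big(1+\ln(1+k\Lambda)\big).\tag{7}$$

**Step 2: a regular scale.** For an interval $B$, let $\pi_B$ be the average of $p_a$ over $a\in B$. For $0\le j\le J$, partition $T$ into intervals of length $L_j$. These partitions are nested. Let $H_j$ be the mean Shannon entropy, in nats, of $\pi_B$ over the $j$th partition.

Then $0\le H_0\le\dots\le H_J\le\ln M$. The difference $H_{j+1}-H_j$ is the mean relative entropy $D(\pi_B\|\pi_W)$, where $B$ has length $L_j$ and $W$ is the interval of length $L_{j+1}$ containing it. So for some $j<J$ and some $W$, the mean over the *blocks* $B\subset W$ is at most $\ln M/J\le\epsilon_0^2/2$.

Write $L=L_j$ and $\Lambda=L2^{L^3}$, so that $|W|=\Lambda^3$. Call a block *good* if $\pi_B$ and $\pi_W$ are within $\epsilon_0$ in total variation. By Pinsker's inequality, at most a quarter of the blocks of $W$ are not good. Divide the first half of $W$ into intervals of length $\Lambda$. In one of them, say $[t-\Lambda,t]$, at least half of the blocks are good.

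**Step 3: winning inputs are frequent.** The following lemma is proved below.

**Lemma 1.** *Every good block $B\subseteq[t-\Lambda,t-L]$ satisfies $\int_B\nu_{t,a}(w_a)\,da\ge e^{-L^2}/(2M)$.*

There are at least $\Lambda/(4L)$ such blocks. Combining the lemma with (7), and using $M\le L$ and $\theta^{-1}\le L$, gives
$$\frac{2^{L^3}e^{-L^2}}{8L}\le CL^{2k+6}.$$
This is false for $L\ge C_0$ when $C_0$ is large, which proves Theorem 1.

*Proof of Lemma 1.* Write $B=[\beta,\beta+L]$. Choose $w$ so that
$$A=\{a\in[\beta+L-1,\beta+L]:w_a=w\}$$
has measure at least $1/M$. Let $S=\{q:\pi_B(q)\ge e^{-L}\}$. By (2),
$$p_a(q)\ge e^{-2L-1}\qquad\text{for }q\in S,\ a\in[\beta+L,\beta+L+1].\tag{8}$$

Write $q\to q'$ if there are $s_2,\dots,s_k\in S$ such that the inputs $q,s_2,\dots,s_k$, in random order, produce $q'$ with probability at least $e^{-L}$. Let $F$ be the set of inputs from which no sequence of arrows leads to $w$. The empty sequence is allowed, so $w\notin F$. We claim that
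$$\nu_{t,\beta+L+1}(F)\le\tfrac12.\tag{9}$$

Assume (9) for now. From any $q\notin F$, some sequence of $i<M$ arrows leads to $w$. Require $Y$ to have exactly $i$ updates in $[\beta+L,\beta+L+1]$, to follow these arrows, and to have no update in $[\beta+L-1,\beta+L]$. By (8), this has probability at least
$$e^{-2k}M^{-M}e^{-3kLM}\ge e^{-L^2}.$$
So $\nu_{t,a}(w)\ge e^{-L^2}/2$ on $A$, which gives the lemma.

It remains to prove (9). Suppose it fails. We show that $F$ then takes over the ordinary branches and leaves no room for $w$.

*Growth of $F$.* Put $y(a)=p_a(F)$ and $z(a)=1-p_a(S)$. For $k$ independent inputs of law $p_a$, consider the event that some input lies in $F$ and all the others lie in $S$. Its probability is at most $ky$ and at least
$$1-(1-y)^k-k^2yz\ge2y-y^2-k^2yz.$$
No arrow leaves $F$, so on this event the output lies outside $F$ with probability at most $Me^{-L}$. Equation (2) gives
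$$y'\ge y(1-y-\xi),\qquad\text{where }\xi=k^2z+kMe^{-L}.\tag{10}$$

*$F$ occurs in ordinary branches.* By Markov's inequality, with probability at least $1/4$ we have $Y_{\beta+L+1}\in F$ after at most $4k\Lambda$ updates. Fix update ages $a_1>\dots>a_i$ in $(t-\Lambda,t)$, with $i\le4k\Lambda$, given which $Y$ ends in $F$ with probability at least $1/4$. Put $a_0=t$.

In a branch of age $t+1$, descend from the top through uniformly chosen ports. With probability at least $e^{-1}/(i+1)!$, the first $i+1$ nodes have ages in $(t,t+1)$. Match them, from the lowest upward, with $a_0,\dots,a_i$. Given their ages, the at most $k(i+1)$ inputs entering this chain are independent. By (2), the law of each input is at least $e^{-\Lambda-1}$ times the law at the matched age. Therefore
$$y(t+1)\ge\frac{e^{-k(i+1)(\Lambda+1)}}{4e\,(i+1)!}\ge e^{-C\Lambda^2}.$$

*$F$ is common in $B$.* The part of $W$ after $t+1$ has length at least $\Lambda^3/2-1$. Integrate $(\ln y)'\ge1-y-\xi$ over it. Since $y\le1$,
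$$C\Lambda^2\ge\frac{\Lambda^3}2-1-\Lambda^3\Big(\pi_W(F)+k^2\big(1-\pi_W(S)\big)+kMe^{-L}\Big).$$
Because $B$ is good, $\pi_W(F)\le\pi_B(F)+\epsilon_0$ and $1-\pi_W(S)\le Me^{-L}+\epsilon_0$. As $(k^2+1)\epsilon_0=1/8$, we get $\pi_B(F)\ge1/4$ for large $C_0$.

*$F$ displaces $w$.* It follows that $y(s)\ge1/8$ for some $s\in[\beta,\beta+7L/8]$. By (10), the function $g=1/y-1$ satisfies $g'\le-(1-\xi)g+\xi$. Moreover $\Xi=\int_B\xi\le2k^2LMe^{-L}$. For $a\in A$, Grönwall's inequality gives
$$1-y(a)\le g(a)\le e^{\Xi}\big(7e^{1-L/8}+\Xi\big)<\frac1L\le\theta .$$
But $w\notin F$, so $1-y(a)\ge p_a(w_a)\ge\theta$ by (6). This contradiction proves (9). □

### 6.3 Proof of Theorem 2

Each flag bank takes at most $9m$ bits, and all other fields have a length independent of $n$. This gives the bound on the message length. For the accuracy we use three lemmas, whose proofs follow the main argument.

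**Lemma 2 (Flags).** *Consider a flag bank with a sufficiently large tick $u$.*

*(a) The input supplied by a branch of any age is flagged with probability at most $Ce^{-u/5}$.*

*(b) Let $t-a\ge2h$. With probability at least $1-Cue^{-u/5}$, the symbols of the side branches at the updates in $(a,t)$ force $Y_a$ to be flagged, whatever the value of $Y_t$.*

**Lemma 3 (Counters).** *Fix $\Delta,\eta',\varepsilon'>0$. Let the tick $u$ of the counting bank be sufficiently large, and then let $t$ be sufficiently large. For every $j$ with $\varphi_j(t)\in[20u,26u]$, there is a number $\lambda\in[e^u,e^{h/2}]$ with the following property. For each $a\in[t-\Delta,t]$, the $j$th counter $Z$ and the size $s$ of a branch of age $a$ satisfy*
$$\mathbf P\big(|Z/\lambda-se^{-\gamma t}|>\eta'\big)\le\varepsilon'.$$

**Lemma 4 (Stability).** *For either $\psi$ and every $\varepsilon>0$, there is $\eta>0$ with the following property. For every $\eta_1>0$ there is $R$ such that, for all large $N$, with probability at least $1-\varepsilon/2$:*

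*(i) each of the $d$ branches at $v^*$ has at least $\eta N$ nodes;*

*(ii) some node $\hat v$ at distance less than $R$ from $v^*$ has $\psi(f(\hat v))\le\psi(f(v))-\eta$ for all infected $v\ne\hat v$;*

*(iii) when $G_N$ is rooted at $v^*$, every node at depth at least $R$ has a subtree of at most $\eta_1N$ nodes.*

Take $\eta$ from Lemma 4. Choose $\eta_1<1/4$ so that changing each coordinate by at most $7d\eta_1$ changes $\psi$ by less than $\eta/3$, and take the corresponding $R$. By (1), for large $N$ the node $\hat v$ is the unique output of the chosen estimator.

Sizes $N\le N_0$ are handled exactly, and $N_0$ is chosen last. So let $N_0<N\le n$ and set $t=\ln N/\gamma$. We first work under $\mathbf Q_t$, with a small $\varepsilon_1>0$ that depends only on $d,\varepsilon,\eta$ and is specified in Step 3.

**Step 1: the walk follows the path.** Consider two kinds of failure at level $\ell$.

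- A side branch at a path node of age $a$, with $t-a<2h_{\ell+1}$, is flagged at level $\ell$.
- A path node of age $a$, with $2h_\ell\le t-a<2h_{\ell+1}$, receives a path message that is not forced to be flagged at level $\ell$ in the sense of Lemma 2(b).

By Lemma 2 and the Mecke formula, the expected number of failures is at most
$$\sum_{\ell\ge1}Ch_{\ell+1}u_\ell e^{-u_\ell/5}\le C\sum_{\ell\ge1}u_\ell e^{-u_\ell/10}.$$
Choose $u_1$ so that this is at most $\varepsilon_1$.

Suppose there is no failure, and note that $t<2h_{\ell^*+1}$. At a path node with $t-a\in[2h_\ell,2h_{\ell+1})$, the path child is flagged at level $\ell$, and no side branch is flagged at level $\ell$ or above. So the path child is preferred. At a path node with $t-a<2h_1$, no side branch is flagged at all. Thus the walk from $r$ stays on the path and ends at a node of age greater than $t-2h_1$.

Choose $R_1$ so that, except with probability $\varepsilon_1$, at most $R_1$ path nodes have such an age. Put $R'=2R+R_1$, and let $D$ be the ball of radius $2R'$ about $v^*$. By Section 6.1, we can choose $\Delta$ so that for large $t$, except with probability $\varepsilon_1$, the root lies outside $D$ and every node of $D$ is infected with age at least $t-\Delta$.

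The anchor is then the node $R$ steps before the end of the walk. Its distance from $v^*$ lies in $[R,R+R_1]$. Its broadcast stays within $D$ and reaches every node at distance less than $R$ from $v^*$.

**Step 2: the counters are proportional to sizes.** Call a branch *entering* if it lies beyond an edge that leaves $D$ and is not on the path. Given the path and the ages in $D$, these are ordinary branches with ages in $[t-\Delta,t]$. There are at most $d|D|$ of them.

By (4) and Lemma 3, we can choose $u_0$ so that for large $t$, except with probability $\varepsilon_1$, every entering branch has the following two properties in the counting bank.

- Each clock $j$ shows a symbol $i$ with $\operatorname{dist}(\varphi_j(t),I_i)\le u_0$.
- For each $j$ with $\varphi_j(t)\in[20u_0,26u_0]$, we have $|Z/\lambda-s/N|\le\eta_1/(2d|D|)$.

A node always sends one of the symbols it receives, so the first property also holds for all upward messages of nodes in $D$. In particular, the clock with phase in $[-2u_0,-u_0)$ shows 2, and the clock four places later shows 0. So the anchor finds a suitable $j$.

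Conversely, for any suitable $j$, the first property forces $\varphi_{j-25}(t)\in[-5u_0,u_0]$, that is, $\varphi_j(t)\in[20u_0,26u_0]$. Clock $j$ then shows 0 throughout $D$, and all ports in $D$ are open for it.

Every $j$th counter in $D$ is therefore a sum of counters of entering branches plus at most $|D|$. The cap is not reached, since $\lambda\le e^{mu_0/2}$, as long as $N(t)=N$. On that event, for large $u_0$ and $N$, every such counter $Z$ and the size $s$ of the subtree that sends it satisfy
$$|Z/\lambda-s/N|\le\eta_1.\tag{11}$$

**Step 3: conditioning on the size.** Given $r\ne v^*$, the source has one branch containing $r$ and $k\ge2$ ordinary branches of age $t$, and these $d$ branches are independent. Every failure in Steps 1 and 2 is determined by just one of them, including its ages and private randomness. So the failure event is a union of $d$ events $E_i$, where $E_i$ depends only on branch $i$ and $\mathbf Q_t(E_i)\le4\varepsilon_1$.

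For each $i$, pick an ordinary branch other than branch $i$, and call its size $s_i$. Since $e^{\gamma t}=N$, Equation (5) gives
$$\max_{s\ge\eta N}\mathbf P(s_i=s)\le\frac C{\eta N},\qquad\mathbf Q_t(N(t)=N)\ge\frac cN .$$
Given the other $d-1$ branches, the event $N(t)=N$ prescribes the value of $s_i$. Hence
$$\mathbf Q_t\big(E_i,\ r\ne v^*,\ s_i\ge\eta N\ \big|\ N(t)=N\big)\le C\varepsilon_1/\eta .$$
Take $\varepsilon_1=c\varepsilon\eta$ with $c$ small. Given $N(t)=N$, the event $r=v^*$ has probability $1/N$. So for large $N$, with conditional probability at least $1-\varepsilon$, no failure occurs and the conclusions of Lemma 4 hold.

On this event, (iii) shows that the anchor's subtree has at least $(1-\eta_1)N$ nodes. By (11), $|Z_A/\lambda-1|\le2\eta_1$. Every vector $\hat f$ computed by the algorithm is therefore within $7d\eta_1$ of the true vector $f$ in each coordinate. By (ii), the node $\hat v$ receives the broadcast and has the unique least score. This proves Theorem 2.

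*Proof of Lemma 2.* (a) Fix a clock, and let $y$ be the probability that a branch supplies bit 1, as a function of its age. The bit at a port is independent of the symbol at its partner, so
$$y'\le-y+kx_0+kx_2y.$$
This remains valid if we put $y=0$ at negative ages. We parametrize one period by the phase $\varphi$.

On $[h+u,2h-u]$, Equation (4) gives $kx_2\le1/2$ and $x_0\le e^{-(\varphi-h)/5}$. Starting from $y\le1$, we get
$$y(\varphi)\le5k\,e^{-(\varphi-h-u)/5}.$$
On $[2h-u,2h+6u]$ we have $y'\le ky+ke^{-(h-6u)/5}$, and so
$$y\le6k\,e^{7ku-(h-6u)/5}.$$
Since $h=60ku$, these bounds give $y\le6ke^{-u/5}$ on $[h+2u,2h+6u)$.

At any age, exactly $m+4$ clocks have their phase in this interval. If their bits are all 0, at most $2m-4$ bits are 1, and the bank is not flagged. A union bound proves (a).

(b) Exactly $2m-3$ clocks have $\varphi_j(a)\in[-h+u,h-2u)$. Fix one of them, and let $a'\in(a+u,a+2h)$ be the next age at which its phase is $h-u$.

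At each update, the partner of the path port is a side branch. On $(a,a')$ we have $x_1\le e^{-u/5}$, so some partner shows 1 there with probability at most $2khe^{-u/5}$. On $(a'-u,a')$ we have $x_0\ge1/2$, so no partner shows 0 there with probability at most $e^{-ku/2}$. If neither event occurs, the bit is set and then stays 1 down to age $a$. A union bound over these clocks proves (b). □

*Proof of Lemma 3.* Fix the clock $j$. Let $a_-<a_0$ be the last ages before $t$ at which its phase is $-h$ and $u$, respectively. For large $t$, both are positive. All limits below are taken as $u\to\infty$, uniformly in such $t$, in $j$, and in $a\in[t-\Delta,t]$.

Let $Z^\circ$ be the number of nodes of the branch joined to its top through open ports. The counter is $\min(Z^\circ,\lceil e^h\rceil)$. Let $Z^*$ count only those of these nodes that are older than $a_-$. Say that an edge *crosses* an age if its near end is older than that age and its far end is younger or uninfected.

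*Young nodes are forgotten.* If $Z^\circ\ne Z^*$, some edge crossing $a_-$ is reached through open ports. The expected number $g$ of such edges satisfies $g(a_-)=1$ and $g'=(kx_0-1)g$. At phases in $[-h,-u]$ we have $kx_0\le1/2$. Hence
$$\mathbf P(Z^\circ\ne Z^*)\le e^{-(h-u)/2+27ku}\to0 .$$

*Moments at $a_0$.* The first two moments $m_1,m_2$ of $Z^*$ vanish at $a_-$ and satisfy
$$m_1'=1+(kx_0-1)m_1,\qquad m_2'\le(kx_0-1)m_2+(1+km_1)^2.$$
They stay bounded up to phase $-u$. Integrating over the next $2u$ units gives
$$\tfrac12\le m_1(a_0)\le3e^{2ku},\qquad m_2(a_0)\le Ce^{6ku}.$$

*Addition above $a_0$.* Let $X$ be the number of edges of the branch, including its initial edge, that cross $a_0$. Exactly $(X-1)/\gamma$ nodes are older than $a_0$. Put $E=e^{\gamma(t-a_0)}$. Then $\mathbf EX\le E$ and $e^{9ku}\le E\le e^{25ku}$.

By memorylessness, given the nodes older than $a_0$, the crossing edges carry independent branches of age $a_0$. Let $Z_1^*,\dots,Z_X^*$ be their values, and put
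$$\bar Z=\frac{X-1}\gamma+\sum_{i\le X}Z_i^*\ \ge\ Z^*.$$
The mean $\bar m$ of $\bar Z$ satisfies $\bar m'=1+\gamma\bar m$ and $\bar m(a_0)=m_1(a_0)$. At phases in $[u,26u]$ we have $1-x_0\le2e^{-u/5}$. Comparing the equations for $m_1$ and $\bar m$ gives
$$m_1(a)\ge\bar m(a)\exp(-50ku\,e^{-u/5}).$$
With $\lambda_0=m_1(a_0)+1/\gamma$, it follows that
$$\mathbf E(\bar Z-Z^*)=o(\lambda_0E),\qquad\mathbf E\big(\bar Z+1/\gamma-\lambda_0X\big)^2\le Ce^{6ku}E=o(E^2).$$
Thus $Z^\circ/(\lambda_0E)-X/E\to0$ in probability.

The size $s$ has the same form as $\bar Z$, with $Z_i^*$ replaced by the sizes of the $X$ branches. By (5), these have mean $(e^{\gamma a_0}-1)/\gamma$ and variance at most $Ce^{2\gamma a_0}$. So $\gamma se^{-\gamma t}-X/E\to0$ in probability.

Take $\lambda=\gamma\lambda_0E$, which lies in $[e^u,e^{h/2}]$. Then $Z^\circ/\lambda-se^{-\gamma t}\to0$ in probability. In particular $Z^\circ/\lambda$ is bounded in probability, so the cap is reached with probability tending to 0. □

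*Proof of Lemma 4.* Root the tree at $v^*$. At each node, the numbers of boundary edges in its child branches form a Pólya urn that starts with one ball of each color and adds $\gamma$ balls at a time. The sequences of draws at different nodes are independent. The proportions in such an urn converge almost surely to a Dirichlet vector with all parameters $1/\gamma$; see [9, 16]. This gives (i) for small $\eta$.

The fraction of $G_N$ in the subtree of a fixed node $v$ therefore converges to a product $\chi_v$ of Dirichlet coordinates. For a Dirichlet vector with $k$ coordinates, the expected sum of squares is $k/(2k-1)$. Hence
$$\mathbf E\sum_{v\text{ at depth }R}\chi_v^2\le\Big(\frac k{2k-1}\Big)^{R-1}\to0,$$
which gives (iii).

On the probability simplex, each $\psi$ attains its maximum exactly at the vertices, and the limit of $f(v^*)$ is almost surely not a vertex. By (iii), all sufficiently deep nodes have $f(v)$ close to a vertex. So, with probability as close to 1 as desired, all nodes beyond a fixed depth have a value of $\psi$ exceeding $\psi(f(v^*))$ by a fixed margin.

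It remains to show that among the finitely many other nodes, the limiting minimizer is almost surely unique. For $\psi_{\rm ML}$, almost surely no $\chi_v$ equals $1/2$. Then exactly one node has all fractions below $1/2$, and every other node has a fraction above $1/2$.

For $\psi_{\rm ITE}$, take distinct nodes $v,v'$ with $v$ at least as deep as $v'$. Condition on all Dirichlet vectors except the one at $v$. This fixes the limiting value at $v'$. The value at $v$ is a strictly convex function of a vector with a density, so it has no atoms, and the two values differ almost surely. Decreasing $\eta$ and increasing $R$ if necessary gives (ii). □

### 6.4 Proof of Theorem 3

Run Algorithm 1 with flag banks at all levels $\ell\ge1$. The proof of Theorem 2 applies unchanged, since its union bound already runs over all levels.

Call $\lfloor j/m\rfloor$ the *default* symbol of clock $j\in\{0,\dots,3m-1\}$. By (4), a made-up symbol at level $\ell$ differs from the default with probability at most $2e^{-u_\ell/10}$. If all made-up symbols at a level are defaults, every node sends the same bank at that level: default symbols, with bit 1 exactly where the symbol is 0.

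Let each node omit all levels above the last one at which its bank differs from this default bank. There are at most $dN$ made-up inputs. So the probability that any node transmits a level with $u_\ell\ge20\ln N$ is at most
$$6mdN\sum_{\ell:\,u_\ell\ge20\ln N}e^{-u_\ell/10}=O(1/N).$$
The remaining levels number at most $2\log^*N+O(1)$. □

## 7 CONCLUSION

On regular trees of fixed degree $d\ge3$, the messages of the two-pass ITE algorithm can be shortened from $\Theta(\log n)$ to $O(\log^*n)$ bits, at an arbitrarily small fixed loss in accuracy. The same is true of the maximum likelihood estimator. No two-pass algorithm with anonymous nodes and private randomness can use asymptotically shorter messages and keep a fixed positive detection probability for all sizes in $[\sqrt n,n]$. The proofs do not cover additional passes, deterministic algorithms for the upper bound, or irregular trees. In particular, we do not know whether a bounded number of passes allows a finite alphabet.
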